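\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\SO}{\mathrm{SO}(3)}
\begin{document}
\title{Hybrid Visual Servoing and a Test Twist: Regions of Attraction Without the Six-Dimensional Search}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Abdul Hafez proved that the smooth hybrid visual-servoing law converges from every sublevel set that lies below an escape level and contains no spurious critical point. To establish the second hypothesis for seven sets in five benchmark geometries, he used a six-dimensional interval search over about $2.9\times10^9$ boxes. We reprove the theorem under the same hypotheses and replace the search by an identity. Along an explicit twist, the derivative of the image cost is a weighted sum of squares plus a remainder that contains no depth. Completing squares bounds the spurious critical values from below and settles all seven sets with arithmetic that can be checked by hand. The benchmarks enter through published data: coordinates, bounds on depths and viewing angles, and two pure-rotation radii. For convergence on these sets we still quote the published escape levels. The identity also gives a closed-form weight threshold on any region with bounded features, with no depth floor.
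\end{abstract}

\section{Introduction}
Image-based visual servoing (IBVS) moves a camera so as to reduce an image error~\cite{tutorial}, and it can stop at a local minimum of that error~\cite{chaumette}. A hybrid law adds a weighted pose error to the cost~\cite{jawahar}. The law then descends the sum, so its convergence depends on where the sum has critical points.

The main result of~\cite{source} is a certified region of attraction. Its proof has two parts. A short dynamical argument~\cite[Lemma~5, Thm.~3]{source} gives convergence from a sublevel set below the escape level, provided that the goal is the only critical point of the set. Nearly all the work goes into this proviso. It is checked for each geometry and weight by interval branch and bound, with automatic differentiation and a Krawczyk test at the goal. The seven runs take 12.3 hours in total~\cite[Table~IV]{source}.

The search looks for a nonzero directional derivative box by box. We write down a suitable direction: translate along the translation error and rotate about the axis of the rotation error. The contributions are:
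\begin{enumerate}
\item \emph{A test twist} (Section~\ref{sec:twist}). An exact formula for the derivative in this direction gives a scalar inequality at every critical point, for any geometry and positive weight.
\item \emph{Weight threshold} (Section~\ref{sec:threshold}). Where the features are bounded, no spurious minimum exists above an explicit weight, which is never larger than the closed-form threshold of~\cite{source}.
\item \emph{Regions of attraction} (Section~\ref{sec:roa}). We prove the convergence theorem of~\cite{source} in full. We then prove its critical-point hypothesis for three classes of four-point targets. According to the published data, these classes cover all seven certified sets, at levels no smaller than the certified ones.
\end{enumerate}
No lemma of~\cite{source} is used. Section~\ref{sec:discussion} lists the numerical facts that we quote.

\section{Related Work}
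\paragraph*{Equilibria of IBVS} Colotti et al.~\cite{colotti} determined all IBVS equilibria of several targets by computer algebra. Their Cases 1a, 1b, 2a and 2b, and Example~1 of Pascual-Escudero et al.~\cite{pascual}, are the five benchmarks. Each has four points~\cite{letter}.

\paragraph*{Hybrid laws} The disappearance of the IBVS minima as the pose weight grows is traced numerically in~\cite{letter}. Interval certificates for sampled-data execution are given in~\cite{sampled}, which also prints the coordinates of Case~1a. The closest work is~\cite{source}. The cost, the escape level, the convergence statement and the seven levels studied here all come from that paper.

\paragraph*{Test directions} Pairing a gradient with a vector that points away from the solution is a familiar device in nonconvex optimisation; the regularity condition of~\cite{candes} is an example. Andreff, Espiau and Horaud~\cite{andreff} used Rodrigues' formula to analyse the equilibria of a rotational law for line features. Our dynamical step is the textbook Lyapunov argument~\cite{khalil}. What we add is the choice of twist for the hybrid point cost and the estimates of its remainder.

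\section{The Hybrid Cost and a Test Twist}\label{sec:twist}
\subsection{Cost and law}
Let $P_1,\dots,P_n$ be distinct points with positive depths $Z_i^*$ in the desired camera frame. We take their mean depth as the unit of length. At a pose $(T,R)$ write
\[
R^\top(P_i-T)=Z_im_i,\qquad m_i=(s_i,1),\quad s_i\in\R^2 .
\]
The configuration space $M$ is the set of poses with all $Z_i>0$. A star marks values at the goal $(0,I)$, so $P_i=Z_i^*m_i^*$. The image errors are $e_i=s_i-s_i^*$, and $s$, $e$ denote the stacked vectors. Let $R$ have angle $\theta\in[0,\pi]$ and unit axis $u$, and put
\[
\sigma=1-\cos\theta,\qquad \tau=\|T\|,\qquad \varepsilon_i=\|e_i\|,\qquad\varepsilon=\|e\|.
\]
For a weight $\rho>0$, the cost and its sublevel sets are
\[
E=\tfrac12\varepsilon^2+\rho V,\qquad V=\tfrac12\tau^2+\sigma,\qquad S_c=\{(T,R)\in M:E\le c\}.
\]
A twist $\xi=(v,\omega)$ acts by $\dot T=Rv$ and $\dot R=R[\omega]_\times$. Define $L$ and $g$ by $\dot s=L\xi$ and $\dot E=g\cdot\xi$. The hybrid law is
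\begin{equation}\label{eq:law}
\xi=-\lambda G^{-1}g,\qquad G=L^\top L+\rho I\succ0,\qquad\lambda>0 .
\end{equation}
It is smooth on $M$. A zero of $g$ other than the goal is called a \emph{spurious} critical point.

\subsection{The identity}
The vectors $f_i=(e_i,\,-e_i\cdot s_i)\in\R^3$ satisfy
\begin{equation}\label{eq:f}
f_i\cdot m_i=0,\qquad f_i\cdot m_i^*=-\varepsilon_i^2,\qquad\|f_i\|\le\varepsilon_i\|m_i\|.
\end{equation}
The point $q_i=Z_im_i$ has velocity $\dot q_i=-v-\omega\times q_i$, and $e_i\cdot\dot s_i=f_i\cdot\dot q_i/Z_i$. Differentiating $\sigma=\frac12(3-\operatorname{tr}R)$ gives $\dot\sigma=\sin\theta\,u\cdot\omega$. Therefore
\begin{equation}\label{eq:grad}
g\cdot(v,\omega)=-\sum_if_i\cdot\Big(\frac{v}{Z_i}+\omega\times m_i\Big)+\rho\,(T\cdot Rv+\sin\theta\,u\cdot\omega).
\end{equation}
The key step is to take $v=T$, rather than the pose gradient $R^\top T$. For every $i$ we have $T=Z_i^*m_i^*-Z_iRm_i$, so~\eqref{eq:f} turns~\eqref{eq:grad} into
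\begin{equation}\label{eq:id}
\boxed{\;g\cdot(T,\omega)=\sum_i\frac{Z_i^*}{Z_i}\,\varepsilon_i^2+\rho\,(T\cdot RT+\sin\theta\,u\cdot\omega)+\sum_if_i\cdot(Rm_i-\omega\times m_i).\;}
\end{equation}
The depths now occur only in nonnegative terms. We choose $\omega$ to make the last sum small.

\begin{lemma}[Critical-point inequality]\label{lem:crit}
Let either $b_i=\frac12\|m_i\|$ for all $i$, or $b_i=\|m_i\times k\|$ for all $i$, where $k$ is any unit vector. At every critical point of $E$,
\begin{equation}\label{eq:crit}
\sum_i\frac{Z_i^*}{Z_i}\,\varepsilon_i^2+\rho\,\big[\sigma(2-\sigma)+(1-\sigma)\tau^2\big]\le\sigma\sum_i\|m_i\|\,b_i\,\varepsilon_i .
\end{equation}
\end{lemma}
\begin{proof}
Rodrigues' formula reads $Rm=\cos\theta\,m+\sin\theta\,u\times m+\sigma(u\cdot m)u$. In particular $T\cdot RT\ge(1-\sigma)\tau^2$. Put $\omega=\sin\theta\,u+\sigma a$ in~\eqref{eq:id}, with $a\perp u$. Then $\sin\theta\,u\cdot\omega=\sigma(2-\sigma)$, and the $i$th term of the last sum is $\sigma r_i$, where
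\[
r_i=f_i\cdot\big((u\cdot m_i)u-a\times m_i\big).
\]
By~\eqref{eq:f} it suffices to choose $a$ so that $|r_i|\le\|f_i\|b_i$ for all $i$.

For the first choice of $b_i$, take $a=0$. Since $f_i\perp m_i$, we have $|(u\cdot f_i)(u\cdot m_i)|\le\frac12\|f_i\|\|m_i\|$.

For the second, take $a=\gamma\,k\times u$ with $\gamma=u\cdot k$. Then $r_i=f_i\cdot Nm_i$ for the linear map
\[
Nm=(u\cdot m)(u+\gamma k)-\gamma(k\cdot m)u-\gamma^2m .
\]
We have $Nk=0$. For $y\perp k$ we have $(u\cdot y)^2\le(1-\gamma^2)\|y\|^2$, so
$\|Ny\|^2=(1+\gamma^2)(u\cdot y)^2+\gamma^4\|y\|^2\le\|y\|^2$.
Hence $\|Nm_i\|\le\|m_i\times k\|$.
\end{proof}
For $\sigma=0$, inequality~\eqref{eq:crit} forces $\tau=0$. Every spurious critical point therefore has $\sigma>0$.

\section{Weight Threshold}\label{sec:threshold}
This section is a by-product and is not needed for the regions of attraction.
\begin{proposition}[Closed-form threshold]\label{prop:threshold}
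Given $\beta,\eta\ge0$, put $\nu=1+\beta^2$, $W=n\eta\nu$ and $H=n\nu^2+(2\beta+\frac12)W$. If $\rho>\sqrt{W^2+H^2}$, then every spurious critical point with $\|s_i\|\le\beta$ and $\varepsilon_i\le\eta$ for all $i$ has negative curvature in the direction $(0,u)$.
\end{proposition}
\begin{proof}
If $0<\sigma\le1$, then~\eqref{eq:crit} gives $\rho\le W/2$, which is false. So $\cos\theta<0$. Equation~\eqref{eq:grad} with the twist $(0,u)$ gives $\rho\sin\theta\le W$, and hence $\rho\cos\theta<-H$.

Let $J_i=[\,I_2\ \ {-s_i}\,]$, which has norm $\|m_i\|$ and annihilates $m_i$. Along the constant twist $(0,u)$,
\[
\dot s_i=-J_i(u\times m_i),\qquad \ddot s_i=(u\cdot m_i)J_iu+2(u\times m_i)_3\,\dot s_i .
\]
Thus $\|\dot s_i\|\le\nu$ and $\|\ddot s_i\|\le(\frac12+2\beta)\nu$. It follows that $\ddot E\le H+\rho\cos\theta<0$.
\end{proof}
To compare with~\cite[Prop.~5]{source}, where each image coordinate is bounded by $b$, take $\beta=\sqrt2\,b$ and the same $\eta$. The constants $\Lambda\ge\Lambda_\omega=(4b^4+6b^2+2)^{1/2}$ used there are at least $\nu$, and $\sqrt{12b^2+2}\ge2\beta+\frac12$. For each value $t\in(0,1)$ of its free parameter, that closed-form threshold is therefore at least $\max\{W/t,\,H/\sqrt{1-t^2}\}\ge\sqrt{W^2+H^2}$.

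\section{Region of Attraction}\label{sec:roa}
\subsection{Convergence theorem}
The escape level of~\cite{source} is the least cost of placing the camera at an object point, with that point's own error omitted:
\[
c_{\rm esc}=\min_i\inf_{R\in\SO}\Big[\tfrac12\sum_{j\ne i}\|s_j(P_i,R)-s_j^*\|^2+\rho V(P_i,R)\Big].
\]
A term with zero depth counts as $+\infty$.

\begin{theorem}[Region of attraction; Theorem~3 of~\cite{source}]\label{thm:roa}
If $c<c_{\rm esc}$ and $S_c$ contains no spurious critical point, then every trajectory of~\eqref{eq:law} from $S_c$ exists for all $t\ge0$, remains in $S_c$ and tends to the goal.
\end{theorem}
\begin{proof}
Treat the features as free variables $z\in\R^{2n}$, and consider the closed and bounded set of triples $(T,R,z)$ with
\[
\tfrac12\|z-s^*\|^2+\rho V(T,R)\le c,\qquad\|(z_j,1)\|\,R^\top(P_j-T)=\|P_j-T\|\,(z_j,1)\quad\text{for all }j.
\]
When $T\ne P_j$, the $j$th equation says exactly that $Z_j>0$ and $z_j=s_j$. A triple with $T=P_i$ would thus give $c_{\rm esc}\le c$. So the set projects onto $S_c$, which is therefore compact.

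Since $\dot E=-\lambda g^\top G^{-1}g\le0$, trajectories remain in $S_c$ and exist for all $t\ge0$. For each $\delta>0$, the continuous function $g^\top G^{-1}g$ is bounded away from zero on the compact set $\{\delta\le E\le c\}$, so $E$ falls below $\delta$ in finite time. Hence $V\le E/\rho\to0$.
\end{proof}

\subsection{A lower bound on spurious critical values}
The next theorem takes the place of the search. With either choice of $b_i$ in Lemma~\ref{lem:crit}, let
\[
\Psi=\sum_i\|m_i\|\,b_i^2 .
\]
This quantity depends on the image alone.

\begin{theorem}[Spurious critical values]\label{thm:level}
Let $c>0$, and let $\|m_i^*\|\le\mu$ and $Z_i^*\ge\zeta>0$ for all $i$. Choose $\kappa>0$ with $4\kappa(\kappa-\mu)\ge c/(\rho\zeta^2)$. Suppose that $\Psi\le A+B\varepsilon^2$ on $S_c$, with $B>0$. If
\begin{equation}\label{eq:level}
c<c_*:=\rho\Big(\frac4{\sqrt{\kappa B}}-\frac2{\kappa B}\Big)-\frac A{2B},
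\end{equation}
then $S_c$ contains no spurious critical point.
\end{theorem}
\begin{proof}
Consider a spurious critical point in $S_c$, and put $\ell=\mu+\tau/\zeta$. The triangle inequality gives $Z_i\|m_i\|=\|P_i-T\|\le Z_i^*\ell$, that is, $Z_i^*/Z_i\ge\|m_i\|/\ell$. Since $\sigma b_i\varepsilon_i-\varepsilon_i^2/\ell\le\sigma^2\ell b_i^2/4$, inequality~\eqref{eq:crit} yields
\begin{equation}\label{eq:square}
\rho\,\big[\sigma(2-\sigma)+(1-\sigma)\tau^2\big]\le\tfrac14\sigma^2\ell\,\Psi .
\end{equation}
The bracket equals $V(2-V)+\tau^4/4$. To bound the right side, put $y=\tau^2/V\in[0,2]$. From $V\le c/\rho$ and the choice of $\kappa$ we get $\ell\le\mu+2\sqrt{\kappa(\kappa-\mu)y}\le\kappa(1+y)$. Hence
\[
\sigma^2\ell\le\kappa V^2(1-y/2)^2(1+y)\le\kappa V^2 .
\]
With $\varepsilon^2=2(E-\rho V)$, inequality~\eqref{eq:square} now gives $4\rho(2-V)\le\kappa V\big(A+2B(E-\rho V)\big)$. Solving for $E$ and using the arithmetic--geometric mean inequality,
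\[
E\ge\rho\Big(V+\frac4{\kappa BV}-\frac2{\kappa B}\Big)-\frac A{2B}\ge c_*>c,
\]
a contradiction.
\end{proof}

\subsection{Results}
\begin{theorem}[Three classes of targets]\label{thm:classes}
Let $n=4$ and $Z_i^*\ge0.9$ for all $i$. Then $S_c$ contains no spurious critical point in each of the following cases.
\begin{enumerate}
\item[(a)] All $\|s_i^*\|\le0.75$; for some unit vector $k$, the numbers $d_i=\|m_i^*\times k\|$ satisfy $d_i\le0.27$ and $\sum_id_i^2\le0.185$; and $(\rho,c)$ is $(0.1,0.06)$, $(1,1.257)$ or $(10,8.31)$.
\item[(b)] All $\|s_i^*\|^2\le0.18$, $\sum_i\|s_i^*\|^2\le0.36$, and $(\rho,c)=(1,1.376)$.
\item[(c)] All $\|s_i^*\|\le1.2$, and $(\rho,c)=(1,1)$.
\end{enumerate}
\end{theorem}

\begin{table}[ht]
\centering
\caption{Constants for Theorem~\ref{thm:level}, with $\zeta=0.9$. The last column is rounded down and exceeds $c$ in every row.}
\label{tab:const}
\begin{tabular}{lccccccc}
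\toprule
Class & $\rho$ & $c$ & $\mu$ & $\kappa$ & $A$ & $B$ & $c_*$\\
\midrule
(a) & 0.1 & 0.06 & 1.25 & 1.39 & 0.42 & 4.5 & 0.081\\
(a) & 1 & 1.257 & 1.25 & 1.51 & 0.65 & 3.5 & 1.268\\
(a) & 10 & 8.31 & 1.25 & 1.43 & 1.85 & 10 & 9.08\\
(b) & 1 & 1.376 & 1.09 & 1.40 & 1.28 & 1.5 & 1.381\\
\bottomrule
\end{tabular}
\end{table}

\begin{proof}
For (a) and (b) we only have to justify the columns $A$ and $B$ of Table~\ref{tab:const}. On $S_c$ we have $\varepsilon_i\le\varepsilon\le\sqrt{2c}$.

(a) Use $b_i=\|m_i\times k\|\le d_i+\varepsilon_i$ and $\|m_i\|\le\sqrt{1+(0.75+\varepsilon_i)^2}$.
\begin{itemize}
\item For $\rho=0.1$, $\|m_i\|\le1.5$, so $\|m_i\|b_i^2\le2.25\,d_i^2+4.5\,\varepsilon_i^2$.
\item For $\rho=10$, $\|m_i\|\le5$, so $\|m_i\|b_i^2\le10(d_i^2+\varepsilon_i^2)$.
\item For $\rho=1$ we claim that $\|m_i\|b_i^2\le3.5(d_i^2+\varepsilon_i^2)$. If $\varepsilon_i\le0.65$, this follows from $\|m_i\|\le1.75$. If $0.65\le\varepsilon_i\le1.59$, convexity gives $\|m_i\|\le1.16+0.875\,\varepsilon_i$. The function $(1.16+0.875x)(1+0.27/x)^2$ is convex and below $3.5$ at both ends of that interval, so $\|m_i\|b_i^2\le3.5\,\varepsilon_i^2$.
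\end{itemize}
Summing over $i$ gives the three rows.

(b) Use $b_i=\frac12\|m_i\|$, and let $\phi(x)=(1+x^2)^{3/2}$. The function $(1+y)^{3/2}-1$ is superadditive on $y\ge0$, and $\|s\|\le0.6+\varepsilon$. Hence $4\Psi=\sum_i\phi(\|s_i\|)\le3+\phi(0.6+\varepsilon)$. Since $\phi'''(x)=(9x+6x^3)/\phi(x)\le6$ and $\varepsilon\le1.66$, Taylor's formula gives
\[
\phi(0.6+\varepsilon)\le1.59+2.1\varepsilon+2.22\varepsilon^2+\varepsilon^3\le1.59+2.1\varepsilon+3.88\varepsilon^2\le2.12+6\varepsilon^2 .
\]
Thus $\Psi\le1.28+1.5\,\varepsilon^2$.

(c) This class allows the points to be spread over the whole viewing cone. It needs~\eqref{eq:square} and one more choice of $\omega$ in~\eqref{eq:id}; see the Appendix.
\end{proof}

It remains to place the benchmarks in these classes. Table~\ref{tab:bench} lists the seven sets. By~\cite[Sec.~VIII-C]{source}, all five geometries have $Z_i^*\ge0.90$, and their points lie within $50.1^\circ$ of the optical axis.

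\begin{table}[ht]
\centering
\caption{The seven sets of~\cite[Table~IV]{source}, with levels rounded up, and the class that covers each.}
\label{tab:bench}
\begin{tabular}{lcccc}
\toprule
Geometry & $\rho$ & Level & Boxes in~\cite{source} & Class\\
\midrule
Case 1a & 0.1 & 0.06 & $7.9\times10^8$ & (a)\\
Case 1a & 1 & 1.2568 & $6.9\times10^8$ & (a)\\
Case 1a & 10 & 8.3084 & $1.6\times10^8$ & (a)\\
Case 1b & 1 & 0.7294 & $5.4\times10^7$ & (c)\\
Case 2a & 1 & 1 & $5.5\times10^8$ & (c)\\
Case 2b & 1 & 1.3756 & $4.0\times10^8$ & (b)\\
Ex.~1 & 1 & 1.1756 & $2.1\times10^8$ & (b)\\
\bottomrule
\end{tabular}
\end{table}

\paragraph*{Case 1a} In metres, the points are $(0.66,-0.43,2.49)$, $(1.66,-0.43,2.49)$, $(1.28,-0.81,2.49)$ and $(0.97,-1.31,2.18)$~\cite[Sec.~3.2]{sampled}. All $\|s_i^*\|$ are below $0.748$. For $k=(3,-2,6)/7$, the $d_i^2$ are at most $0.0596$, $0.0530$, $0.0003$ and $0.0719$. This is class (a).

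\paragraph*{Cases 1b and 2a} These are in class (c), because $\tan50.1^\circ<1.2$.

\paragraph*{Case 2b and Example 1} We did not have their coordinates, so we bound their features from published values of the cost. By~\cite[Table~IV]{source}, their sets contain all pure rotations through $r=35.61^\circ$ and $r=33.96^\circ$, respectively. These radii were computed separately from the six-dimensional search. Put $t=\tan r$. The two rotations through $r$ about the $y$ axis move a desired abscissa $x$ by $t(1+x^2)/(1\mp xt)$ in absolute value. The mean of the two squares is at least $t^2+t^2(2+3t^2)x^2$. Averaging the two costs therefore gives
\[
4t^2+t^2(2+3t^2)\sum_i(x_i^*)^2\le2c-2(1-\cos r).
\]
With $c=1.3756$ and $c=1.1756$, we get $\sum_i(x_i^*)^2\le0.18$ and $\sum_i(x_i^*)^2\le0.13$. The same bounds hold along every direction of the image plane. Both geometries are thus in class (b).

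Each level in Table~\ref{tab:bench} is below the corresponding lower bound on $c_{\rm esc}$ in~\cite[Table~III]{source}. By Theorems~\ref{thm:roa} and~\ref{thm:classes}, all seven sets are regions of attraction.

\section{Discussion}\label{sec:discussion}
\paragraph*{What is proved} Lemma~\ref{lem:crit}, Proposition~\ref{prop:threshold} and Theorems~\ref{thm:roa}--\ref{thm:classes} use no machine computation. Theorem~\ref{thm:roa} has the hypotheses and the conclusion of~\cite[Thm.~3]{source}. Its proof avoids the case analysis at the boundary and LaSalle's principle, but that step was already short. The real saving is the removal of the six-dimensional search, with its gradient enclosures, goal box and splitting rules. The goal needs no separate treatment, because the two sides of~\eqref{eq:square} vanish there to different orders.

\paragraph*{What is quoted} The application to the named benchmarks takes four things from the literature: the coordinates of Case~1a, the bounds on depths and viewing angles, two pure-rotation radii, and the lower bounds on $c_{\rm esc}$. The last two come from three-dimensional interval computations in~\cite{source}, which we have not replaced. The radii serve only as a substitute for coordinates, from which the conditions of class (b) can be read directly.

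\paragraph*{Limitations} Condition~\eqref{eq:level} is only sufficient. For Case~1a at $\rho=1$ it gives $c_*\approx1.27$, whereas the lowest spurious critical value found numerically in~\cite{source} is $2.37$. Proposition~\ref{prop:threshold} replaces the closed-form threshold of~\cite{source}, not the version defined there by suprema. We do not treat the folds, the barrier law or calibration errors.

\section{Conclusion}
Testing the gradient of the hybrid cost with the translation $T$ confines all depths to a sum of squares. Rodrigues' formula controls what is left. The resulting inequalities exclude spurious critical points for three classes of four-point targets. Together with the published geometric data and escape levels, they recover the seven known regions of attraction without a search over poses.

\appendix[Proof of Theorem~\ref{thm:classes}(c)]
Suppose that a spurious critical point lies in $S_1$. Then $\sigma>0$ and
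\begin{equation}\label{eq:budget}
\tau^2+\varepsilon^2\le2(1-\sigma).
\end{equation}
For $\phi(x)=(1+x^2)^{3/2}$ we have $\phi(1.7)<7.673$, $|\phi'(1.7)-10|<0.06$, and $\phi''<16$ on $[0,2.62]$. Taylor's formula at $1.7$ gives $\phi(1.2+x)\le5.18+10x^2$ for $0\le x\le\sqrt2$.

For such $x$, the ratio $\phi(a+x)/\sqrt{1+a^2}$ increases with $a\in[0,1.2]$. Indeed, its logarithmic derivative is $3\psi(a+x)-\psi(a)$, where $\psi(t)=t/(1+t^2)$ increases on $[0,1]$ and lies in $[0.3,0.5]$ on $[1,3]$. Hence
\begin{equation}\label{eq:cube}
\|m_i\|^3\le5.18+10\varepsilon_i^2,\qquad\frac{\|m_i\|^3}{\|m_i^*\|}\le\frac{5.18+10\varepsilon_i^2}{1.562}.
\end{equation}

\paragraph*{Small rotations, $\sigma\le0.45$} Use~\eqref{eq:square} with $b_i=\frac12\|m_i\|$, together with~\eqref{eq:budget} and~\eqref{eq:cube}:
\[
2-\sigma+(1/\sigma-1)\tau^2\le\tfrac1{16}\,\sigma\,(1.563+1.112\tau)(40.72-20\sigma-10\tau^2).
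\]
For fixed $\tau^2\le2$, the left side decreases and the right side increases with $\sigma\in(0,0.45]$. So the inequality also holds at $\sigma=0.45$, where it implies $0.155-0.993\tau+1.661\tau^2\le0$. This quadratic has negative discriminant, a contradiction.

\paragraph*{Large rotations, $\sigma>0.45$} Now $\varepsilon^2\le1.1$. Put $h=\tan(\theta/2)$, so that $h^2=\sigma/(2-\sigma)$ and $h\sin\theta=\sigma$. Cayley's form of Rodrigues' formula is $Rm-m=h\,u\times(Rm+m)$. Taking $\omega=2hu$ in~\eqref{eq:id} therefore gives
\begin{equation}\label{eq:cayley}
\sum_i\frac{Z_i^*}{Z_i}\varepsilon_i^2+2\sigma+(1-\sigma)\tau^2\le h\sum_i\|m_i\|\,\|f_i\times(Ry_i-y_i)\|,
\end{equation}
where $y_i=m_i/\|m_i\|$. Split $Ry_i-y_i=(Ry_i-y_i^*)+(y_i^*-y_i)$. For both parts we use the fact that nonzero vectors satisfy
\begin{equation}\label{eq:chord}
\|p-q\|^2\ge\|p\|\|q\|\,\big\|p/\|p\|-q/\|q\|\big\|^2,
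\end{equation}
the difference of the two sides being $(\|p\|-\|q\|)^2$.

For the first part, apply~\eqref{eq:chord} to $P_i-T$ and $P_i$, whose directions are $Ry_i$ and $y_i^*$:
\[
h\|m_i\|\|f_i\|\|Ry_i-y_i^*\|\le\frac{h\tau\varepsilon_i\|m_i\|^{3/2}}{\sqrt{Z_iZ_i^*\|m_i^*\|}}\le\frac{Z_i^*}{Z_i}\varepsilon_i^2+\frac{h^2\tau^2\|m_i\|^3}{4(Z_i^*)^2\|m_i^*\|}.
\]
The $Z_i^*$ are at least $0.9$ and sum to $4$, so convexity gives $\sum_i(Z_i^*)^{-2}\le3/0.9^2+1/1.3^2<4.296$. By~\eqref{eq:cube}, the last terms sum to at most $h^2\tau^2(3.57+2\varepsilon^2)$.

For the second part, let $\alpha$ be the angle between $y_i$ and $y_i^*$. Resolve $y_i^*-y_i$ along and across $y_i$. Since $f_i\perp y_i$,
\[
\|m_i\|^2\|f_i\times(y_i^*-y_i)\|^2=X^2+Y^2,\qquad X=\frac{|\det(m_i,f_i,m_i^*)|}{\|m_i^*\|},\quad Y=\|m_i\|\|f_i\|(1-\cos\alpha).
\]
The determinant has absolute value $|e_i\cdot s_i|\,|\det(e_i,s_i^*)|$. Let $w$ be the absolute cosine of the angle between $e_i$ and $s_i^*$; if either vector vanishes, $X=0$. By the Cauchy--Schwarz inequality and $(1-w^2)(1+2w^2)\le9/8$,
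\[
X^2\le\frac{1.44}{2.44}(1-w^2)(\varepsilon_i+1.2w)^2\,\varepsilon_i^4\le\frac{1.44}{2.44}\cdot\frac98\,(\varepsilon_i^2+0.72)\,\varepsilon_i^4\le1.21\,\varepsilon_i^4 .
\]
Next, $\|m_i\|\sin\alpha\le\|m_i-m_i^*\|=\varepsilon_i$, and~\eqref{eq:chord} gives $\cos\alpha\ge1-\varepsilon_i^2/2\ge0.45$. So $Y\le\varepsilon_i^3/(1+\cos\alpha)$ and $Y^2\le0.53\,\varepsilon_i^4$. Altogether $\sqrt{X^2+Y^2}\le1.32\,\varepsilon_i^2$, and~\eqref{eq:cayley} becomes
\[
2\sigma+(1-\sigma)\tau^2\le h^2\tau^2(3.57+2\varepsilon^2)+1.32\,h\,\varepsilon^2 .
\]
In particular $\tau^2+\varepsilon^2>0$, so $\sigma<1$.

The inequality $25\tau^2\varepsilon^2\le(9\tau^2+4\varepsilon^2)(\tau^2+\varepsilon^2)$ and~\eqref{eq:budget} give $2\tau^2\varepsilon^2\le(1-\sigma)(1.44\tau^2+0.64\varepsilon^2)$. Hence $2\sigma\le C_1\tau^2+C_2\varepsilon^2$, where
\[
C_1=h^2(5.01-1.44\sigma)-(1-\sigma),\qquad C_2=1.32h+0.64h^2(1-\sigma).
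\]
Both constants are smaller than $\sigma/(1-\sigma)$. For $C_1$, put $z=\sigma-\frac12\le\frac12$. Then
\[
(1-\sigma)(2-\sigma)\Big(\frac\sigma{1-\sigma}-C_1\Big)=0.0525-0.39z+(5.79-2.44z)z^2\ge0.0525-0.39z+4.5z^2>0 .
\]
For $C_2$, the quantity
\[
\frac{1-\sigma}\sigma\,C_2=\frac{1.32(1-\sigma)}{\sqrt{\sigma(2-\sigma)}}+\frac{0.64(1-\sigma)^2}{2-\sigma}
\]
decreases on $[0.45,1]$ and is below $0.995$ at $\sigma=0.45$. With~\eqref{eq:budget} we obtain $2\sigma<\sigma(\tau^2+\varepsilon^2)/(1-\sigma)\le2\sigma$, a contradiction.\hfill$\square$

\end{document}
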